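# A Short Proof of Diminishing Regret for Worker Selection in Spatial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the theorem of Yang *et al.* that their worker selection algorithm UCBG has asymptotically diminishing per-task regret, in the sense that the positive part of its $(1-1/e)$-regret is $o(n)$. We work under the conditions their analysis uses: performances are bounded with constant conditional means, and the utility is monotone submodular in the worker set and monotone Lipschitz in those means. Our proof follows one worker at a time along a single sample path. It needs no exponential tail inequality, confidence event, gap or sampling threshold, and it gives almost sure convergence for every positive exploration constant. As a supplement, the same decomposition and Hoeffding's inequality give finite-time bounds.

**Index Terms**—Spatial crowdsourcing, worker selection, online learning, submodular utility, law of large numbers.

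## I. INTRODUCTION

A spatial crowdsourcing platform receives tasks one after another and hires $b$ out of $K$ workers for each. Workers' contributions overlap, and their quality is learned only by hiring them. For this problem, Yang *et al.* [1] proposed UCBG, which runs greedy selection on upper confidence bounds (UCBs) of worker performance. Their main result [1, Theorem 2] is that its regret per task vanishes in the limit.

Their proof divides the tasks among several events and counts the occurrences of each. The shortest standard alternative that we know is the confidence-width argument (see, e.g., [5], [6]), which has four steps.

1) An exponential tail inequality controls each confidence interval.
2) A union bound over workers and sample sizes shows that the intervals rarely fail, if the exploration constant is large enough.
3) The regret is split according to whether an interval fails. If none does, it is at most the total width of the selected intervals.
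4) The widths are summed.

We show that the theorem does not depend on the validity of any confidence interval. A worker who is hired infinitely often has an empirical mean that converges to the truth. A worker who is hired finitely often eventually has the largest possible index. In both cases underestimation disappears, and only the elementary sum in step 4 remains. The paper makes two contributions.

1) We give a short proof of [1, Theorem 2] under the conditions used in [1], which Section III makes explicit. Utilities may vary from task to task. The proof covers every exploration constant $\mu>0$, whereas the argument in [1] takes $\mu^2\ge3/2$. Its two ingredients, a law of large numbers and the greedy guarantee, are proved in a few lines each.
2) We derive finite-time bounds from the same decomposition. They are logarithmic when $\mu^2>1/2$ and positive per-task regrets are bounded away from zero. They replace an intermediate estimate, [1, Eq. (28)], which can fail as printed.

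Section II discusses earlier proofs. Sections III and IV give the model, the algorithm and the two lemmas. Section V proves the theorem, Section VI adds the finite-time bounds, and Section VII concludes.

## II. RELATED WORK

### A. Analyses Based on Confidence Intervals

Auer *et al.* gave a finite-time analysis of UCB for single selections [2]. Chen *et al.* extended it to combinatorial selection with an approximation oracle [3], and UCBG is essentially their algorithm with a greedy oracle. Kveton *et al.* obtained tight gap-dependent bounds for linear utilities through the event counting that [1] adapts [4]. Wang and Chen replaced that counting by a shorter "reverse amortization" argument [5]. Foster and Rakhlin presented the confidence-width argument as a general template [6], and Krishnamurthy reduced several UCB analyses to one concentration condition and two deterministic lemmas [7]. All of these proofs rest on concentration.

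### B. Analyses Based on Sample Paths

Robbins used the strong law of large numbers to prove consistency of a policy with forced exploration [8]. Cowan and Katehakis [9] and Fan and Glynn [10] found the almost sure growth rate of the regret of index policies. They treat single selections with fixed gaps, and count the plays of each suboptimal arm. These works are the closest in method, and the fact that a neglected arm's bonus grows without bound is familiar from them. For single selections, Salomon *et al.* showed by concentration that small exploration constants still give sublinear expected regret [11].

Our ingredients are classical. Splitting regret into underestimation and overestimation by the index appears in Russo and Van Roy [12], and the underestimation is also charged directly in [13]. The greedy estimate is due to Nemhauser *et al.* [14]. What this paper adds is their combination with the dichotomy above, which removes both the confidence events and the counting of suboptimal selections.

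## III. SYSTEM MODEL AND PROBLEM FORMULATION

The worker set is $\mathcal W=\{1,\dots,K\}$ and the budget satisfies $1\le b\le K$. We write $\alpha=1-1/e$ and $y^+=\max\{y,0\}$.

### A. Worker Model

At its $s$-th selection, worker $k$ delivers a performance $X_{k,s}$. As in the hypothesis of [1, Lemma 3],

$$X_{k,s}\in[0,1],\qquad \mathbb E[X_{k,s}\mid X_{k,1},\dots,X_{k,s-1}]=\pi_k. \tag{1}$$

The vector $\pi=(\pi_k)$ is unknown, and different workers may be dependent. If performances are instead drawn task by task with mean $\pi_k$ given the past, one obtains (1) by listing the observed values and padding any finite list with the constant $\pi_k$. Let $m_k(s)$ be the average of $X_{k,1},\dots,X_{k,s}$. We include the classical second-moment proof of the following fact.

**Lemma 1.** *Almost surely, $m_k(s)\to\pi_k$ for every $k$.*

*Proof.* The variables $X_{k,s}-\pi_k$ are centered, uncorrelated and bounded by $1$ in absolute value, so $\mathbb E(m_k(s)-\pi_k)^2\le1/s$. Thus $\sum_j(m_k(j^2)-\pi_k)^2$ has finite expectation, and $m_k(j^2)\to\pi_k$ almost surely. For $j^2\le s<(j+1)^2$ we have $|m_k(s)-m_k(j^2)|\le(s-j^2)/s\le2/j$. $\square$

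### B. Platform Utility

Let $v_i(\mathcal S;x)$ be the expected utility of the set $\mathcal S$ for task $i$ when the mean performances are $x\in[0,1]^K$. The platform knows the function $v_i$ when task $i$ arrives. Two conditions are imposed.

**(A1)** For every $x$, we have $0\le v_i(\mathcal S;x)\le|\mathcal S|$, and $v_i(\cdot\,;x)$ is monotone submodular. That is, the marginal value $v_i(\mathcal S\cup\{k\};x)-v_i(\mathcal S;x)$ is nonnegative and does not increase as $\mathcal S$ grows.

**(A2)** If $x\ge y$ coordinatewise, then $0\le v_i(\mathcal S;x)-v_i(\mathcal S;y)\le\sum_{k\in\mathcal S}(x_k-y_k)$.

The dependence on $x$ is implicit in [1]. Condition (A1) corresponds to its Definition 2 and to the normalization behind its bound $R_i\le b$. Condition (A2) is the property invoked in its Eqs. (20)–(22), and we need it only for values, not for marginal values. Passing through the coordinatewise maximum of $x$ and $y$, (A2) gives for all $x,y$

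$$v_i(\mathcal S;x)-v_i(\mathcal S;y)\le\sum_{k\in\mathcal S}(x_k-y_k)^+. \tag{2}$$

### C. Problem Formulation

If $\mathcal S_i$ is the set hired for task $i$, the regret of [1, Eq. (4)] is

$$R(n)=\alpha\max_{|\mathcal S|\le b}\mathbb E\sum_{i=1}^n v_i(\mathcal S;\pi)-\mathbb E\sum_{i=1}^n v_i(\mathcal S_i;\pi).$$

Since $\alpha<1$, this can be negative of order $n$, for example when $b=K$. The statement "$R(n)/n\to0$" in [1] must therefore be read as $R(n)^+/n\to0$, and the argument there is likewise an upper bound.

We control a larger quantity. Let $\mathcal T_i$ maximize $v_i(\cdot\,;\pi)$ among sets of size at most $b$, and define the *shortfall*

$$r_i=\big(\alpha\,v_i(\mathcal T_i;\pi)-v_i(\mathcal S_i;\pi)\big)^+\in[0,b].$$

Then

$$R(n)^+\le\mathbb E\sum_{i=1}^n r_i. \tag{3}$$

## IV. ONLINE LEARNING ALGORITHM FOR WORKER SELECTION

### A. Static Greedy Approach

Given scores $x\in[0,1]^K$, greedy selection starts from the empty set and, $b$ times, adds a new worker of largest marginal value under $v_i(\cdot\,;x)$. Ties are broken arbitrarily.

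**Lemma 2.** *If greedy selection with scores $x$ returns $\mathcal S$, then for every set $\mathcal T$ with $|\mathcal T|\le b$,*

$$\alpha\,v_i(\mathcal T;\pi)-v_i(\mathcal S;\pi)\le\sum_{k\in\mathcal T}(\pi_k-x_k)^++\sum_{k\in\mathcal S}(x_k-\pi_k)^+.$$

*Proof.* Put $g=v_i(\cdot\,;x)$, and let a greedy step enlarge $\mathcal A$ to $\mathcal A'$. By (A1) and the greedy rule,

$$g(\mathcal T)-g(\mathcal A)\le\sum_{k\in\mathcal T\setminus\mathcal A}\big[g(\mathcal A\cup\{k\})-g(\mathcal A)\big]\le b\,\big[g(\mathcal A')-g(\mathcal A)\big].$$

Hence $g(\mathcal T)-g(\mathcal A')\le(1-1/b)[g(\mathcal T)-g(\mathcal A)]$. After $b$ steps, $g(\mathcal T)-g(\mathcal S)\le g(\mathcal T)/e$, that is, $\alpha g(\mathcal T)\le g(\mathcal S)$. The left side of the claim is therefore at most

$$\alpha\big[v_i(\mathcal T;\pi)-g(\mathcal T)\big]+\big[g(\mathcal S)-v_i(\mathcal S;\pi)\big].$$

Apply (2) to both brackets. $\square$

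### B. UCB-based Online Learning Approach

Fix $\mu>0$, and let $f_i(k)$ count the selections of worker $k$ in the first $i$ tasks.

**Algorithm UCBG** [1].

1. Use the first $i_0=\lceil K/b\rceil$ tasks to select every worker once.
2. For each task $i>i_0$, give each worker $k$ the index
$$x_{i,k}=\min\Big\{m_k(f)+\mu\sqrt{\log(i-1)/f},\ 1\Big\},\qquad f=f_{i-1}(k).$$
Hire the set $\mathcal S_i$ returned by greedy selection with these scores, and observe its members' performances.

For $i>i_0$, Lemma 2 gives on every sample path

$$r_i\le\sum_{k\in\mathcal T_i}(\pi_k-x_{i,k})^++\sum_{k\in\mathcal S_i}(x_{i,k}-\pi_k)^+. \tag{4}$$

## V. THEORETICAL REGRET ANALYSIS

**Theorem 1.** *Assume (1), (A1) and (A2). For every $\mu>0$, UCBG satisfies $\frac1n\sum_{i=1}^n r_i\to0$ almost surely and in expectation. In particular, $R(n)^+/n\to0$.*

*Proof.* Fix a sample path on which the limits of Lemma 1 hold, and fix a worker $k$. We show that its contribution to (4), summed over $i_0<i\le n$, is $o(n)$.

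*Underestimation.* If $k$ is selected infinitely often, then $x_{i,k}\ge m_k(f_{i-1}(k))\to\pi_k$. Otherwise $f_{i-1}(k)$ is eventually constant while $\log(i-1)\to\infty$, so eventually $x_{i,k}=1\ge\pi_k$. In both cases $(\pi_k-x_{i,k})^+\to0$, so these terms sum to $o(n)$.

*Overestimation.* Each selection of $k$ takes place at a new value $s$ of its counter. Hence

$$\sum_{\substack{i_0<i\le n\\ k\in\mathcal S_i}}(x_{i,k}-\pi_k)^+\le\sum_{s=1}^n|m_k(s)-\pi_k|+\mu\sum_{s=1}^n\sqrt{\frac{\log n}{s}}.$$

The first sum on the right is $o(n)$ because its terms tend to zero. The last term is at most $2\mu\sqrt{n\log n}$.

Adding over the $K$ workers and including the $i_0$ initial tasks gives $\frac1n\sum_{i\le n}r_i\to0$. These averages lie in $[0,b]$, so bounded convergence and (3) finish the proof. $\square$

**Remark 1.** *Only convergence of the empirical means is used.*

The argument is deterministic once Lemma 1 holds. The average shortfall therefore vanishes for any $[0,1]$-valued performance sequences whose averages converge to $\pi$, however slowly. This includes sequences for which the confidence intervals fail at all large times.

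## VI. FINITE-TIME PERFORMANCE

The proof of [1, Theorem 2] is now complete. Since the argument in [1] also displays a rate, we show that rates follow from (4) as well. Only this section uses Hoeffding's inequality, in its martingale form [15]: under (1), for either sign and all $t\ge0$,

$$\mathbb P\{\pm(m_k(s)-\pi_k)\ge t\}\le e^{-2st^2}.$$

For the usual constant $\mu^2=3/2$, the orders below are known from [4], [5]. The tolerance $\varepsilon$ in the proof follows [5] and [16, Ch. 8].

**Theorem 2.** *Assume (1), (A1) and (A2), let $\mu>0$ and $n\ge2$, and put $\Lambda=\mu^2\log n+\frac12+\frac12\sum_{j=1}^n j^{-2\mu^2}$. Then*

$$R(n)\le2K+2\sqrt{3Kbn\Lambda}.$$

*If there is a constant $\Delta>0$ such that, almost surely, each $r_i$ with $i_0<i\le n$ is either $0$ or at least $\Delta$, then also*

$$R(n)\le2K+12Kb\Lambda/\Delta.$$

*Proof.* Fix $\varepsilon>0$ and write $c_{j,s}=\mu\sqrt{(\log j)/s}$. Hoeffding's inequality, together with $(c+t)^2\ge c^2+t^2$ and $\sum_{s\ge1}e^{-su}\le1/u$, gives for $j\ge1$

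$$\sum_{s\ge1}\mathbb E\big(\pm(m_k(s)-\pi_k)-c_{j,s}-\varepsilon\big)^+\le\int_\varepsilon^\infty\sum_{s\ge1}e^{-2s(c_{j,s}+t)^2}dt\le\int_\varepsilon^\infty\frac{j^{-2\mu^2}}{2t^2}\,dt=\frac{j^{-2\mu^2}}{2\varepsilon}. \tag{5}$$

Since $\mathcal T_i$ and $\mathcal S_i$ have at most $b$ elements, (4) implies

$$(r_i-3b\varepsilon)^+\le\sum_{k\in\mathcal W}(\pi_k-x_{i,k}-\varepsilon)^++\sum_{k\in\mathcal S_i}(x_{i,k}-\pi_k-2\varepsilon)^+.$$

The term of worker $k$ in the first sum is at most $\sum_s(\pi_k-m_k(s)-c_{i-1,s}-\varepsilon)^+$. By (5), its expectation is at most $(i-1)^{-2\mu^2}/(2\varepsilon)$.

Over the tasks $i_0<i\le n$, the terms of worker $k$ in the second sum total at most

$$\sum_{s\ge1}(m_k(s)-\pi_k-\varepsilon)^++\sum_{s\ge1}(c_{n,s}-\varepsilon)^+.$$

The first series has expectation at most $1/(2\varepsilon)$, by (5) with $j=1$. The second is at most $\int_0^\infty(c_{n,s}-\varepsilon)^+ds=\mu^2(\log n)/\varepsilon$. Altogether,

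$$\mathbb E\sum_{i_0<i\le n}(r_i-3b\varepsilon)^+\le K\Lambda/\varepsilon.$$

The initial tasks contribute at most $bi_0\le2K$ to (3). For the first bound, use $r_i\le3b\varepsilon+(r_i-3b\varepsilon)^+$ with $\varepsilon=\sqrt{K\Lambda/(3bn)}$. For the second, take $\varepsilon=\Delta/(6b)$, so that $r_i\le2(r_i-3b\varepsilon)^+$. $\square$

**Remark 2.** *Theorem 2 replaces the intermediate estimate of [1].*

For $\mu^2\ge3/2$ we have $\Lambda\le\mu^2\log n+1.11\le2.07\mu^2\log n$. The second bound is then at most $25\mu^2Kb(\log n)/\Delta+2K$. In comparison, [1, Eq. (28)] reads

$$R(n)\le32\mu^2Kb^{4/3}\frac{R_{\max}}{R_{\min}^2}\log n+\frac{\pi^2}{3}Kb+K, \tag{6}$$

where $\pi^2/3$ is the numerical constant. If $R_{\min}$ is read as the gap $\Delta$ and $R_{\max}\ge\Delta$, our bound implies (6).

In [1], however, $R_{\min}$ and $R_{\max}$ are the extremes of $R_i=\mathbb E[v_i(\mathcal P;\pi)-v_i(\mathcal S_i;\pi)]$, where $\mathcal P$ is the offline greedy set. The derivation uses $v_i(\mathcal S_i;x_i)\ge v_i(\mathcal P;x_i)$ [1, Eq. (19)], which greedy selection does not guarantee. Appendix A gives an instance where both this inequality and (6) fail. Whenever the inequality does hold for all $i>i_0$, our proof applies with $\alpha=1$ and $\mathcal T_i=\mathcal P$, and bounds $\sum_iR_i$ with the gap measured from $\mathcal P$.

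## VII. CONCLUSION

Under (1), (A1) and (A2), the diminishing regret of UCBG follows from the greedy guarantee and the convergence of empirical means. Underestimation vanishes whether or not a worker keeps being selected, and overestimation is paid for only once per sample. Concentration is needed in our analysis only to attach a rate to this conclusion.

## APPENDIX A
## AN INSTANCE WHERE (6) FAILS

This example, which the proofs above do not use, adapts the standard tight instance for greedy coverage. We take $R_{\min}$ and $R_{\max}$ over the $n$ tasks.

Fix $\mu>0$, let $b$ be large and even, and set $K=2b$ and $q=1-1/b$. Take cells $(t,j)$ with $1\le t\le b+1$ and $1\le j\le b$. A cell has weight $q^{t-1}/b$ if $t\le b$, and $q^b$ if $t=b+1$. *Column worker* $j$ covers the cells $(\cdot,j)$, of total weight $1$, and always performs $1$. *Row worker* $t\le b$ covers the cells $(t,\cdot)$, of total weight $q^{t-1}$, and always performs $q$. With $w_u$ the weight of cell $u$, every task has utility

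$$v(\mathcal S;x)=\sum_u w_u\Big(1-\prod_{k\in\mathcal S:\ k\text{ covers }u}(1-x_k)\Big).$$

This coverage function satisfies (A1) and (A2), since each worker covers weight at most $1$. Under the true means, greedy selection returns the set $\mathcal P$ of all columns, which has the optimal value $b$.

Let $n=\lfloor\mu^2b^2\log b\rfloor$. For large $b$, the inequality $j\le\mu^2b^2\log j$ holds at $j=2$ and $j=n$, and hence between them by concavity. For $3\le i\le n$, every bonus is thus at least $1/b$ and every index equals $1$. Once rows $1,\dots,t-1$ are chosen, row $t$ and all columns share the largest marginal value $q^{t-1}$. With ties broken toward rows, $\mathcal S_i$ is the set of all rows. Then $v(\mathcal S_i;x_i)=b(1-q^b)<b=v(\mathcal P;x_i)$, contrary to [1, Eq. (19)]. Moreover, $q^b\ge q/e$ gives

$$\alpha b-v(\mathcal S_i;\pi)=\alpha b-(b-1)(1-q^b)\ge1-2/e>1/4.$$

Let each of the two initial tasks use half of the columns and the rows of one parity. Its utility is at most $b/2+1/(2(1-q^2))\le5b/6$. Thus $b/6\le R_i\le b$ for all $i\le n$, and the right side of (6) is $O(b^2)$. But $R(n)\ge(n-2)/4-2b$, which has order $b^2\log b$. Hence (6) fails for large $b$.

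## REFERENCES

[1] P. Yang, N. Zhang, S. Zhang, K. Yang, L. Yu, and X. Shen, "Identifying the Most Valuable Workers in Fog-Assisted Spatial Crowdsourcing," *IEEE Internet Things J.*, 2017, doi: 10.1109/JIOT.2017.2726820.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time Analysis of the Multiarmed Bandit Problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[3] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial Multi-Armed Bandit: General Framework, Results and Applications," in *Proc. ICML*, 2013, pp. 151–159.

[4] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight Regret Bounds for Stochastic Combinatorial Semi-Bandits," in *Proc. AISTATS*, 2015, pp. 535–543.

[5] Q. Wang and W. Chen, "Improving Regret Bounds for Combinatorial Semi-Bandits with Probabilistically Triggered Arms and Its Applications," in *Proc. NIPS*, 2017; arXiv:1703.01610.

[6] D. J. Foster and A. Rakhlin, "Foundations of Reinforcement Learning and Interactive Decision Making," arXiv:2312.16730.

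[7] V. Krishnamurthy, "Why Most Optimism Bandit Algorithms Have the Same Regret Analysis: A Simple Unifying Theorem," arXiv:2512.18409.

[8] H. Robbins, "Some Aspects of the Sequential Design of Experiments," *Bull. Amer. Math. Soc.*, vol. 58, pp. 527–535, 1952.

[9] W. Cowan and M. N. Katehakis, "Minimal-Exploration Allocation Policies: Asymptotic, Almost Sure, Arbitrarily Slow Growing Regret," arXiv:1505.02865.

[10] L. Fan and P. W. Glynn, "The Typical Behavior of Bandit Algorithms," arXiv:2210.05660.

[11] A. Salomon, J.-Y. Audibert, and I. El Alaoui, "Regret Lower Bounds and Extended Upper Confidence Bounds Policies in Stochastic Multi-Armed Bandit Problem," arXiv:1112.3827.

[12] D. Russo and B. Van Roy, "Learning to Optimize via Posterior Sampling," *Math. Oper. Res.*, vol. 39, pp. 1221–1243, 2014.

[13] Z. Ye, R. Wang, X. Liu, and S. Li, "Near-Optimal Regret for Efficient Stochastic Combinatorial Semi-Bandits," arXiv:2508.06247.

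[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An Analysis of Approximations for Maximizing Submodular Set Functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[15] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
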